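# HOW SLOWLY RECURSIVE CYCLE SPINNING CAN CONVERGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive cycle spinning denoises a signal by thresholding it repeatedly in shifted wavelet bases. Fletcher, Ramchandran, and Goyal showed that, for small noise and signal coefficients that are zero or above threshold, the estimates converge to a projection onto an intersection of subspaces. Here, the worst-case speed in that regime is determined. Fix a Daubechies filter with at least two vanishing moments, a number of stages that is at least two, and any thresholding windows within subbands. For signals of length $N$ in small white noise of variance $\sigma^2$, the worst-case mean squared error after $t$ sweeps exceeds its limit by an amount of exact order $\sigma^2/\log t$, for $2\le t\le e^{cN}$. The slow signals are bounded, and the threshold is fixed. For the three-stage Haar transform without windows, and the same range of $t$, there are signals whose limiting error is at most $4\sigma^2/N$ but whose error after $t$ sweeps is at least of order $\sigma^2/\log t$.

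## 1. INTRODUCTION

Hard thresholding in an orthogonal wavelet basis projects the data onto a subspace, and each shift of the basis supplies a different subspace. The cycle spinning method of Coifman and Donoho [2] averages these projections.

Fletcher, Ramchandran, and Goyal [5] proposed composing them instead. Their *recursive cycle spinning* aims at the intersection of the subspaces, which can retain far less noise than the average does. Their two theorems give convergence and, for small noise, identify the limit. Neither gives a rate, although their simulations need few sweeps through the shifts.

General theory does not supply the missing rate. Cyclic projections always converge [8], and bounds such as those of Badea and Seifert [1] express the speed through an angle between the subspaces. Here the subspaces are selected by the signal, as in the cosparse model [11], and the question is which angles a signal can produce. The convergence theorem of Kamilov, Bostan, and Unser [9] concerns a different, convex, use of cycle spinning.

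In this work, it is shown that the convergence theorems of [5] cannot be strengthened to polynomial rates uniform in the signal. For Daubechies filters other than Haar, with two or more stages, a bounded signal in arbitrarily small noise can require exponentially many sweeps in its length. The slow directions are also numerous enough to matter for white noise. Guaranteeing a mean squared error (MSE) within $\delta\sigma^2$ of the limit, at all lengths, takes $e^{\Theta(1/\delta)}$ sweeps in the small-noise regime. The lower bound covers the filter, depth, and threshold rule of the first experiment in [5], with windows of any fixed size.

Two ideas are borrowed from spectral theory. The upper bound uses Lück's determinant argument [10], in its form for algebraic coefficients [4]. Grabowski [7] nearly attained Lück's bound in group rings by assembling many chains, each with an exponentially small eigenvalue; see also Gan and Krüger [6] for Schrödinger operators. The lower bounds here use the same assembly. The new step is to produce such chains from the zero wavelet coefficients of a bounded signal.

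## 2. THRESHOLDING AS PROJECTION

### 2.1. The Recursion

Consider a $J$-stage transform, let $M=2^J$, and let signals be periodic with length $N$ divisible by $M$. A polynomial $F(z)=\sum_a f_az^a$ acts by $(Fx)[n]=\sum_a f_ax[n+a]$.

Let $H_0,H_1$ be a real orthogonal filter pair, with nonzero constant terms and
$$H_1(z)=\pm z^{\deg H_0}H_0(-1/z),\qquad H_1(1)=0.$$
The Daubechies pair with $p$ vanishing moments has algebraic coefficients. Its highpass filter has a zero of order $p$ at $1$ and $p-1$ zeros off the unit circle [3]. The case $p=1$ is the Haar pair.

The detail filter of stage $j$ is
$$F_j(z)=H_1(z^{2^{j-1}})\prod_{a=0}^{j-2}H_0(z^{2^a}).$$
Write $(F_jx)[n]=\langle x,\psi_{j,n}\rangle$. Shift $i$ uses the orthonormal vectors $\psi_{j,n}$ with $1\le j\le J$ and $n\equiv i\pmod{2^j}$.

Fix window sizes $w_j\ge0$. The denoiser $D_i$ keeps the approximation coefficients. It keeps the detail coefficient $(j,n)$ if some coefficient $(j,n+2^ja)$ with $|a|\le w_j$ exceeds the threshold in magnitude, and zeroes it otherwise. This is how the windowed thresholding of [5] is understood here. Plain hard thresholding is the case $w_j=0$. Given $y=x+d$, the recursion is
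$$\hat x_0=y,\qquad \hat x_{\ell+1}=D_{\ell\bmod M}(\hat x_\ell).$$
A *sweep* consists of $M$ iterations.

The threshold is $1$ unless stated otherwise. Call $x$ *separated* if every nonzero $(F_jx)[n]$ has magnitude at least $2$. This is the hypothesis of Theorem 2 of [5], with a fixed margin. Positive constants $c,C$ may change between occurrences, but depend only on the filters, $J$, and the windows. An unmarked norm is the Euclidean or operator norm.

### 2.2. Excess Error

For any signal $x$, put
$$Z=\{(j,n):(F_jx)[n+2^ja]=0\text{ for all }|a|\le w_j\}.$$
Let $Q_i$ project orthogonally onto the span of the vectors of shift $i$ indexed by $Z$. Define
$$P_i=I-Q_i,\qquad S=P_{M-1}\cdots P_0,\qquad L=\sum_{i=0}^{M-1}Q_i=\sum_{(j,n)\in Z}2^{J-j}\psi_{j,n}\psi_{j,n}^{\mathsf T}.$$
The intersection of the ranges of the $P_i$ is $R=\ker L$. Let $P$ be the orthogonal projection onto $R$. Let $\nu_x(\lambda)$ count the eigenvalues of $L$ in $(0,\lambda]$, with multiplicity.

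If $x$ is separated and $\|e\|<1$, a coefficient of $x+e$ exceeds the threshold exactly when that coefficient of $x$ is nonzero. Hence
$$D_i(x+e)=x+P_ie.\tag{1}$$
Projections do not increase norms, so $\|d\|<1$ gives $\hat x_{tM}=x+S^td$, with limit $x+Pd$.

Call $d$ *small white noise* if it has mean zero, covariance $\sigma^2I$, and $\|d\|<1$ almost surely. Since $SP=PS=P$, the ranges of $P$ and $S^t-P$ are orthogonal. Therefore
$$\frac1N\mathbb E\|\hat x_{tM}-x\|^2=\sigma^2\Big(\frac{\dim R}{N}+\mathcal E_x(t)\Big),\qquad \mathcal E_x(t)=\frac1N\|S^t-P\|_F^2,\tag{2}$$
where $\|\cdot\|_F$ is the Frobenius norm. The first term gives the MSE of the limit. The *excess error* $\mathcal E_x(t)$ is nonincreasing and at most $1$.

## 3. SLOWLY DENOISED SIGNALS

### 3.1. Motivating Example

Take two stages, and let $x$ contain a burst of the tone $(-1)^n$. Inside the burst, the first-stage coefficients are large and the second-stage coefficients vanish. Only the second stage is therefore thresholded. If $H_1(\zeta^2)=0$, that stage is also blind to a noise component $\zeta^n$. For $|\zeta|>1$, this component is concentrated at the end of the burst.

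Suppose the burst ends with a click, so that the coefficients there are kept. Suppose also that it starts in such a way that enough second-stage coefficients vanish across the onset. The exponential is then tied to the preceding silence and is excluded from $R$. However, the recursion can act on it only through its exponentially small tail. The next subsection makes this precise.

### 3.2. Tone Bursts

**Lemma 1** *Suppose $J\ge2$ and $H_1$ has a zero off the unit circle. There are constants $\Lambda$, $C$, and $\theta\in(0,1)$ with the following property. Let $m_1,\dots,m_K\ge\Lambda$ be multiples of $M$ with $\sum_a(m_a+6\Lambda)\le N$. Then there is a separated signal $x$ with $\|x\|_\infty\le C$ such that, for every $m$,*
$$\nu_x(C\theta^m)\ge\#\{a:m_a\ge m\}.$$

*Proof.* Put $s=M/2$, $r=\deg F_J$, and $\Phi(z)=\prod_{a=0}^{J-2}H_0(z^{2^a})$. Thus $F_J(z)=\Phi(z)H_1(z^s)$.

*Choice of exponential.* Among the zeros of $H_1$ off the unit circle, choose $\mu$ minimizing $|\log|\mu||$. Reversing both the signal and the filters inverts the zeros and preserves the spectrum of $L$. It may therefore be assumed that $|\mu|>1$. Neither $H_0$ nor $H_1$ then vanishes in $1<|z|<|\mu|$.

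Choose $\zeta$ with $\zeta^s=\mu$, and define real polynomials $A,B$ by
$$A(z^s)=\prod_{\omega^s=1}H_1(\omega z),\qquad B(z)=\Phi(z)A(z^s).$$
Since $s\ge2$, the points $\omega\zeta$ and $\zeta^{2^a}$, $0\le a\le J-2$, lie in the zero-free annulus. Consequently,
$$F_J(\zeta)=0,\qquad B(\zeta)\ne0,\qquad F_1\text{ divides }B,\qquad H_1(z^s)B(z)=A(z^s)F_J(z).\tag{3}$$
Let $\Lambda$ be a multiple of $M$ exceeding $2r+\deg B+M\max_jw_j$.

*The tone.* Choose a real $s$-periodic sequence $g$ of mean zero such that $(F_jg)[n]\ne0$ for all $j<J$ and all $n$. Such a sequence exists. On signals of period $s$, each of these finitely many functionals is represented by a unit vector orthogonal to the constants, so a generic $g$ works. Since $H_0(-1)=0$, the polynomial $\Phi$ vanishes at every $s$th root of unity other than $1$. Hence $\Phi g=0$.

*The onset.* On $\mathbb Z$, let $g_+=g\mathbf 1_{n\ge0}$. Let $\phi_k$ be the orthonormal vectors representing $f\mapsto(\Phi f)[sk]$, and put
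$$h=g_+-\sum_k(\Phi g_+)[sk]\,\phi_k.$$
Only terms with $-\deg\Phi\le sk<0$ can be nonzero. Thus $h[n]=0$ for $n<-r$, and $h[n]=g[n]$ for $n\ge r$. Orthonormality gives $(\Phi h)[sk]=0$ for every $k$, so
$$(F_Jh)[n]=0\quad\text{whenever }s\mid n.\tag{4}$$

*The click.* A burst of length $m$ occupies the slot $[-5\Lambda,m+\Lambda)$. It equals $h[n]$ for $n<m$, equals $\gamma[n-m]$ for $m\le n<m+r$, and is zero afterwards.

For $m-\deg F_j\le n<m$, its coefficient $(j,n)$ is a nonconstant affine function of $\gamma\in\mathbb R^r$. This finite family of functions does not depend on $m$, since $s\mid m$ and $m>2r$. Fix $\gamma$ so that none of them vanishes.

Form $x$ by laying the $K$ slots end to end and padding with zeros. Every run of $r+1$ samples belongs to a finite list independent of $N$ and the $m_a$. After multiplication by a constant, $x$ is therefore bounded by $C$ and separated. In the coordinates of a slot, its coefficient $(j,n)$ is nonzero when
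$$j<J,\ \ r\le n<m,\qquad\text{or}\qquad j=J,\ \ m-r\le n<m.\tag{5}$$

*A nearly invisible vector.* In the same coordinates, let $e[n]=\zeta^{n-m}$ on $[0,m)$, and let $e$ vanish elsewhere. Complex vectors may be used, since complexification preserves the spectrum of $L$.

By (5) and $F_J(\zeta)=0$, a coefficient of $e$ indexed by $Z$ can be nonzero only for $-r\le n<r$. There are boundedly many such coefficients, each at most $C|\zeta|^{-m}$ in magnitude. Thus
$$\langle Le,e\rangle\le C|\zeta|^{-2m}.\tag{6}$$

*Its distance from $R$.* On $[-5\Lambda,m)$, the signal $x$ is a multiple of $h$. By (4) and the choice of $\Lambda$, which allows for the windows, $Z$ contains

- $(1,n)$ for $-4\Lambda\le n\le-\Lambda+\deg B$, and
- $(J,n)$ for $s\mid n$ and $-4\Lambda\le n\le m-\Lambda+\deg B$.

Let $f\in R$ and $b=Bf$. The first family and (3) give $b[n]=0$ on $[-4\Lambda,-\Lambda]$. The second family and (3) give
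$$(H_1(z^s)b)[n]=0\qquad\text{for }s\mid n,\ \ -4\Lambda\le n\le m-\Lambda.$$
This recurrence has a nonzero leading coefficient and span at most $r$. It propagates the zeros of $b$ along the multiples of $s$, and yields $b[m-\Lambda]=0$.

The vector $\varphi$ representing $f\mapsto(Bf)[m-\Lambda]$ is therefore orthogonal to $R$. It is supported in $[0,m)$. Both $\|\varphi\|$ and $\langle e,\varphi\rangle=\zeta^{-\Lambda}B(\zeta)\ne0$ are independent of $m$.

*Counting.* Let $e_a,\varphi_a$ be these vectors for burst $a$, and let $u=\sum_{a:m_a\ge m}\alpha_ae_a$. The $\varphi_a$ have disjoint supports, so Bessel's inequality gives
$$\|(I-P)u\|^2\ge c\sum|\alpha_a|^2.$$
No wavelet meets two of the $e_a$. By (6), with $\theta=|\zeta|^{-2}$,
$$\langle L(I-P)u,(I-P)u\rangle=\langle Lu,u\rangle\le C\theta^m\sum|\alpha_a|^2.$$
The min-max principle on $R^\perp$ completes the proof. ∎

### 3.3. A Haar Signal with a Small Intersection

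Lemma 1 does not apply to the Haar filter, and it does not make $R$ small. The next construction treats Haar and keeps $\dim R$ bounded. Its exponential comes from the familiar instability of linear spline interpolation at off-center sites.

**Lemma 2** *Use the Haar pair with $J=3$ and no windows. Let $m_1,\dots,m_K$ be positive integers with $\sum_a(12m_a+8)\le N/2$. There is a separated integer signal $x$ with $\|x\|_\infty\le42$ and $\dim R\le4$ such that, for every $m$,*
$$\nu_x(C\,25^{-m})\ge\#\{a:m_a\ge m\}-4.$$

*Proof.* If $K=0$, take $x=0$. Otherwise, for a signal $f$, put
$$v_f[n]=(-1)^n(f[n+1]-f[n]),\qquad v_f''[n]=v_f[n-1]-2v_f[n]+v_f[n+1].$$
The three detail filters are multiples of $z-1$, $(1+z)^2(z-1)$, and $(1+z^2)^2(1+z)^2(z-1)$. Up to reindexing and factors $\pm2^{-j/2}$, the coefficients of the three stages are thus
$$v_f[n],\qquad v_f''[n],\qquad v_f''[n-2]+2v_f''[n]+v_f''[n+2].\tag{7}$$

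*One block.* On $[0,12m+8]$, place knots at $2,8,\dots,6m+2$ and at their mirror images about the center $6m+4$. Let $q$ vanish at the two endpoints, take the values $6,-6,6,\dots,-6$ at successive knots, and be linear in between. Put
$$v[n]=q[n]+4\sin(\pi n/2).$$
This sequence is odd about the center. Up to the center, it consists of $(0,7)$, then the groups
$$(-1)^k(6,0,2,4,-2,-8),\qquad 0\le k<m,$$
and then $(-1)^m(6,-1,0)$.

Its second difference $v''$ equals $-8\sin(\pi n/2)$ at odd points. It is nonzero at the knots and zero at the other even points. Hence the expressions (7) that involve only points of the block vanish exactly as follows:

1. Stage one vanishes at the endpoints, the center, the points $6k+3$ for $0\le k<m$, and their mirror images.
2. Stage two vanishes at the even points that are not knots.
3. Stage three vanishes at the odd points and the center.

For the last item, note that at any other even $n$, exactly one of $n-2,n,n+2$ is a knot.

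*The signal.* Lay the blocks end to end on $[0,N']$ and set $v=0$ elsewhere. The block lengths are multiples of $4$, and $q$ runs linearly from $-6$ to $6$ across each junction. Thus $v=q+4\sin(\pi n/2)$ throughout $[0,N']$, with no new knots.

Define $x_0[n]=\sum_{0\le k<n}(-1)^kv[k]$. By oddness, $x_0$ returns to zero after each block. Within a block, after reaching $-7$, the sums repeat the cycle
$$-1,-1,1,-3,-5,3,-3,-3,-5,-1,1,-7.$$
They arrive at the center through $(-1,0,0)$ or $(-3,-4,-4)$, and then retrace their values. So $|x_0|\le7$. Put $x=6x_0$. Its nonzero coefficients have magnitude at least $6\cdot2^{-3/2}>2$.

*The intersection.* Suppose $f\in R$ satisfies the three conditions $v_f''[1]=v_f''[3]=v_f[2]=0$. The third-stage constraints force $v_f''=0$ at every odd point of $(0,N')$. The second-stage constraints then make $v_f$ linear between consecutive knots and on the two end intervals.

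By the first-stage constraints, $v_f$ vanishes outside $(0,N')$ and at a point strictly between each pair of consecutive knots. The zero at the first knot therefore propagates to every knot. Hence $v_f=0$ and $f$ is constant, which proves $\dim R\le4$.

*Nearly invisible vectors.* On one block, let $\tilde q$ be piecewise linear with the same knots, zero at the endpoints, and odd about the center, with
$$\tilde q[6k+2]=(-5)^k,\qquad 0\le k\le m.$$
Then $\tilde q[6k+3]=0$ for $k<m$. Its second difference inside the block is supported on the knots and is odd about the center. So $\tilde q$ satisfies all the constraints in items 1–3.

Extend $\tilde q$ by zero. By oddness, it equals $v_e$ for a signal $e$ supported strictly inside the block, and $\|e\|\ge5^m/2$.

Let $u=\sum_{a:m_a\ge m}\alpha_ae_a$ be a combination of these signals. A coefficient of $u$ indexed by $Z$ can be nonzero only if its expression (7) straddles a block endpoint. There are boundedly many such expressions per block. Each meets at most two blocks, and only at points where $|\tilde q|\le5$. Therefore
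$$\langle Lu,u\rangle\le C\sum|\alpha_a|^2\le4C\,25^{-m}\|u\|^2.$$
The min-max principle gives $\#\{a:m_a\ge m\}$ eigenvalues at most $4C\,25^{-m}$, of which at most four are zero. ∎

## 4. CONVERGENCE ANALYSIS

The small eigenvalues of $L$ control the excess error from both sides. Inequality (8) in the following proof is standard for cyclic projections; compare [1, Section 3].

**Lemma 3** *For every $x$ and integer $t\ge1$,*
$$\mathcal E_x(t)\ge\frac{\nu_x(1/(4t))}{4N},\qquad \mathcal E_x(2t)\le\frac{\nu_x(4M^2/t)}{N}+\frac{\mathcal E_x(t)}4.$$

*Proof.* Given $e_0=e$, put $\rho_\ell=Q_{\ell\bmod M}e_\ell$ and $e_{\ell+1}=e_\ell-\rho_\ell$. Then $\|\rho_\ell\|^2=\|e_\ell\|^2-\|e_{\ell+1}\|^2$.

Let $e$ be a unit eigenvector of $L$ with eigenvalue in $(0,1/(4t)]$. By Cauchy–Schwarz,
$$\langle S^te,e\rangle=1-\sum_{\ell<tM}\langle\rho_\ell,Q_{\ell\bmod M}e\rangle\ge1-\sqrt{t\langle Le,e\rangle}\ge\tfrac12.$$
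Since $Pe=0$, this gives $\|(S^t-P)e\|\ge1/2$. Summing squares over orthonormal eigenvectors proves the first bound.

For arbitrary $e$ and $0\le i<M$, one has $Q_ie_{i+1}=0$, so $Q_ie=Q_i(\rho_0+\dots+\rho_i)$. Hence
$$\langle Le,e\rangle\le M^2\big(\|e\|^2-\|Se\|^2\big).\tag{8}$$
Apply (8) to the columns of $G_\tau=S^\tau-P$ and sum over $t\le\tau<2t$. The sum telescopes, so for some such $\tau$,
$$\operatorname{tr}(G_\tau^{\mathsf T}LG_\tau)\le M^2N\mathcal E_x(t)/t.$$
The matrix $G_\tau$ has norm at most $1$ and range in $R^\perp$. Splitting the spectrum of $L$ at $\lambda$ gives
$$\|G_\tau\|_F^2\le\nu_x(\lambda)+\lambda^{-1}\operatorname{tr}(G_\tau^{\mathsf T}LG_\tau).$$
Take $\lambda=4M^2/t$ and use $\mathcal E_x(2t)\le\mathcal E_x(\tau)$. ∎

The first theorem limits how slow the recursion can be.

**Theorem 1** *Suppose the filter coefficients are algebraic numbers. Then, for every $N$ and every $x$,*
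$$\sum_{k\ge0}\mathcal E_x(2^k)\le C,\qquad \|S^t-P\|\le\exp(-te^{-CN}).$$
*In particular, $\mathcal E_x(t)\le C/\log t$ for $t\ge2$.*

*Proof.* The first step is the determinant argument of [4, 10]. Let the coefficients generate a number field of degree $\Delta$. Choose a positive integer $\kappa$ such that every $\kappa F_j$ has algebraic integer coefficients. The entries of $\kappa^2L$ are then algebraic integers. Under each embedding of the field into $\mathbb C$, the absolute row sums of $\kappa^2L$ are bounded by a constant $C_0$ independent of $N$ and $Z$.

The product of the positive eigenvalues of $\kappa^2L$ is, up to sign, a coefficient of its characteristic polynomial. It is thus a nonzero algebraic integer whose conjugates have modulus at most $(1+C_0)^N$. Its field norm has modulus at least $1$, so the product is at least $(1+C_0)^{-(\Delta-1)N}$. The positive eigenvalues $\lambda_a\le M$ of $L$ therefore satisfy
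$$\prod_a\lambda_a\ge e^{-CN}.\tag{9}$$

It follows that
$$\sum_{k\ge0}\nu_x(4M^22^{-k})\le\sum_a\log_2(8M^2/\lambda_a)\le CN.$$
Sum the second bound of Lemma 3 over $t=1,2,\dots,2^{k_0}$, and let $k_0\to\infty$. This gives $\frac34\sum_k\mathcal E_x(2^k)\le1+C$. The bound $C/\log t$ follows by monotonicity.

Finally, (9) gives $\min_a\lambda_a\ge e^{-CN}M^{-N}$. Applying (8) on the invariant subspace $R^\perp$ proves the operator norm bound. ∎

Theorem 1 says that the excess error has bounded area on a logarithmic time axis. The next theorem shows that, up to constants and rounding, no stronger general upper bound holds.

**Theorem 2** *Suppose $J\ge2$ and $H_1$ has a zero off the unit circle, and fix any windows. Let $\eta_0\ge\eta_1\ge\dots\ge0$ satisfy $\sum_k\eta_k\le1$. For every $N$, there is a separated signal $x$ with $\|x\|_\infty\le C$ such that, for all $k\ge0$,*
$$\nu_x(2^{-k-2})\ge\lfloor cN\eta_k\rfloor,\qquad \mathcal E_x(2^k)\ge\frac{\lfloor cN\eta_k\rfloor}{4N}.$$

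*Proof.* With the constants of Lemma 1, choose increasing multiples $m(k)\ge\Lambda$ of $M$ such that
$$C\theta^{m(k)}\le2^{-k-2},\qquad m(k)+6\Lambda\le C_1(k+1)$$
for a constant $C_1$. Put $K_k=\lfloor cN\eta_k\rfloor$, and use $K_k-K_{k+1}$ bursts of length $m(k)$. Their slots have total length at most
$$C_1\sum_k(k+1)(K_k-K_{k+1})=C_1\sum_kK_k\le cC_1N.\tag{10}$$
This is at most $N/2$ for small $c$. Exactly $K_k$ bursts have length at least $m(k)$, so Lemmas 1 and 3 give the two bounds. ∎

**Corollary 1** *For a Daubechies pair with $p\ge2$, any $J\ge2$, and any fixed windows,*
$$\frac c{\log t}\le\max_x\mathcal E_x(t)\le\frac C{\log t}\qquad(2\le t\le e^{cN}).$$
*The lower bound is achieved by separated signals bounded by $C$. For large $N$, the worst-case number of sweeps needed to halve the distance to the limit, over separated $x$ and $\|d\|<1$, is $e^{\Theta(N)}$.*

*Proof.* Let $k_0=\lceil\log_2t\rceil$. In Theorem 2, take $\eta_k=1/(k_0+1)$ for $k\le k_0$ and $\eta_k=0$ afterwards. If $\log t$ is at most a sufficiently small multiple of $N$, then $K_{k_0}\ge1$. Rounding then loses at most a factor of two, so $K_{k_0}\ge cN/\log t$. Now use $\mathcal E_x(t)\ge\mathcal E_x(2^{k_0})$.

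For the last assertion, let $d$ be a small multiple of an eigenvector of $L$ with eigenvalue in $(0,1/(4t)]$. The proof of Lemma 3 gives $\|(S^t-P)d\|\ge\|d\|/2$. Both upper bounds come from Theorem 1. ∎

The case for the recursion in [5] is that the intersection can be very small. The Haar signal shows that it can be very small and still be out of reach.

**Theorem 3** *Use the Haar pair with $J=3$ and no windows, and let $2\le t\le e^{cN}$. There is a separated integer signal $x$ with $\|x\|_\infty\le42$ such that, in small white noise,*

- *a) ordinary cycle spinning has MSE between $\sigma^2/64$ and $\sigma^2$;*
- *b) the limit of recursive cycle spinning has MSE at most $4\sigma^2/N$;*
- *c) after $t$ sweeps, the MSE exceeds that of the limit by at least $c\sigma^2/\log t$.*

*Proof.* Choose $m\le C\log t$ so that the eigenvalue bound in Lemma 2 is at most $1/(4t)$. Use $K=\lfloor N/(24m+16)\rfloor$ equal blocks. If the constant in the range of $t$ is small enough, then $K\ge8$. Thus $\nu_x(1/(4t))\ge K/2\ge cN/\log t$. Parts b) and c) follow from (2) and Lemma 3.

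By (1), the error of ordinary cycle spinning is $\bar Pd$, where $\bar P=\frac18\sum_iP_i$. Approximation coefficients are kept, so $\operatorname{tr}\bar P\ge N/8$. Hence $N/64\le\|\bar P\|_F^2\le N$, which proves a). ∎

For these signals, the limit improves on averaging by a factor of at least $N/256$. A number of sweeps polynomial in $N$ achieves only a factor $O(\log N)$.

## 5. EXTENSIONS AND LIMITATIONS

The lower bounds survive several changes to the noise and the algorithm.

**Proposition 1** *Work in the setting of Corollary 1 or Theorem 3, with $2\le t\le e^{cN}$.*

*a) The signals of those results retain MSE at least $\sigma^2(\dim R/N+c/\log t)$ after $t$ sweeps when $d$ is white Gaussian noise with $\sigma^2\le c/\log(Nt)$.*

*b) In the setting of Corollary 1, let each threshold be three times the root mean square (RMS) of the current subband, as in the experiments of [5]. The signal can be chosen so that the iterates are unchanged whenever $\|d\|<c/\sqrt{\log t}$.*

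*c) For $t\ge C$, the signal can be chosen so that, in small white noise, the lower bound in a) holds for every estimate*
$$\hat x=y-\sum_\ell\beta_\ell\big(f_\ell-D_{i_\ell}(f_\ell)\big)$$
*with $\|f_\ell-x\|<1$ and $\sum_\ell|\beta_\ell|\,\|f_\ell-x\|\le t\|d\|$. The weights $\beta_\ell$, shifts $i_\ell$, and inputs $f_\ell$ may depend on the data.*

*Proof.* a) Consider the linear errors $e_0=d$, $e_{\ell+1}=P_{\ell\bmod M}e_\ell$. Each of their wavelet coefficients is centered Gaussian with variance at most $\sigma^2$. The probability that one examined in the first $t$ sweeps reaches magnitude $1$ is at most
$$2tMN\exp(-1/(2\sigma^2))\le N^{-4}/3.$$
Outside this event, the actual errors equal the linear errors. Since $\|e_\ell\|\le\|d\|$ and $\mathbb E\|d\|^4\le3N^2\sigma^4$, Cauchy–Schwarz shows that the MSE is at least the right side of (2) minus $\sigma^2N^{-2}$. The constructed signals have $\mathcal E_x(t)\ge1/(4N)$ and $N\ge8$, so at most half of the excess is lost.

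b) By (10), a sufficiently small $c$ in Theorem 2 makes every subband RMS of $x$ at most $1/6$. Each click supplies $\deg F_j\ge2^j$ consecutive nonzero coefficients at stage $j$, and hence at least one in every subband. Every subband RMS is therefore at least $2\epsilon$, where
$$\epsilon=\sqrt{K_0/N}\ge c/\sqrt{\log t}.$$
In particular, $\epsilon\le1/12$. An error of norm below $\epsilon$ changes each coefficient, and each RMS, by less than $\epsilon$. All thresholds then lie between $3\epsilon$ and $3/4$. So (1) still holds, and induction applies.

c) Use the signal constructed for $t^4$ sweeps, reducing the constant in the range of $t$. Let $U$ be the spectral projection of $L$ for $(0,t^{-4}]$. Its rank is at least $cN/\log t$. Since $Q_i\le L$, one has $\|UQ_i\|\le t^{-2}$.

By (1), $f_\ell-D_{i_\ell}(f_\ell)=Q_{i_\ell}(f_\ell-x)$. Hence $P(\hat x-x)=Pd$ and $\|U(\hat x-y)\|\le\|d\|/t$. The triangle inequality gives
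$$\big(\mathbb E\|U(\hat x-x)\|^2\big)^{1/2}\ge\sigma\sqrt N\Big(\sqrt{c/\log t}-1/t\Big).$$
The ranges of $U$ and $P$ are orthogonal, so the bound follows for $t\ge C$. ∎

Part c) covers $t/2$ iterations in any random or adaptive order, with any relaxation parameters in $[0,2]$. It also covers $t$ repetitions of ordinary cycle spinning.

The restriction to two or more stages cannot be removed.

**Proposition 2** *For the Daubechies pair with $p\ge1$ vanishing moments and $J=1$, every signal satisfies $\mathcal E_x(t)\le Ct^{-1/(2p)}$.*

*Proof.* The positive eigenvalues of $L$ are those of the form $\|H_1^{\mathsf T}\alpha\|^2$ on vectors $\alpha$ supported on $Z$. On the unit circle, $|H_1(z)|\ge c|z-1|^p$. Interlacing with the full circulant matrix gives $\nu_x(\lambda)\le1+CN\lambda^{1/(2p)}$.

Every positive eigenvalue is also at least $cN^{-2p}$. If $Z$ contains all positions, this follows from the discrete Fourier transform. Otherwise $\alpha$ has a zero entry, and
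$$\|\alpha\|\le N\|(z-1)\alpha\|\le CN^p\|H_1^{\mathsf T}\alpha\|.$$
Thus $\nu_x(\lambda)\le CN\lambda^{1/(2p)}$ for all $\lambda>0$. Iterating the second bound of Lemma 3 proves the claim. ∎

The Haar transform with windows, or with a number of stages other than one or three, is covered here only by the upper bound. The lower bounds concern iteration of the denoisers, and do not exclude computing $Py$ by a direct linear solver. Finally, the slow signals are oscillatory, so the results are consistent with the fast convergence observed in [5] on piecewise polynomials with few pieces. They show that a guarantee of such speed needs an assumption beyond separation of the coefficients from the threshold.
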